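# The Price of Optimism in Robust Learning from Incomplete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

How much more data does a learner need when it chooses the missing labels in its own favor? We answer this question for the Semi-Supervised Adversarial Risk (SSAR) of Najafi, Maeda, Koyama and Miyato, which charges each unlabeled point a soft-minimum, with parameter $\lambda$, of its adversarial losses. Let the loss be convex and Lipschitz on the unit ball of $\mathbb R^d$. A pessimistic learner ($\lambda\ge0$) then reaches excess risk $\varepsilon$ from $\Theta(\varepsilon^{-2})$ samples. For two classes and hard pseudo-labels ($\lambda=-\infty$), we prove that the minimax sample complexity is
$$\Theta\big(\min\{\sqrt d,\ 1/\varepsilon\}\cdot\varepsilon^{-2}\big).$$
This non-convex problem is therefore learnable in every dimension, but at the rate $n^{-1/3}$ instead of $n^{-1/2}$. For soft labels and larger label sets, we determine the sample complexity up to a factor $\log^2(1/\varepsilon)$. The lower bounds hold for every estimator, even when the clean loss is affine. The upper bounds are attained by a multi-start stochastic gradient method, and we show that its exponential cost is unavoidable.

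## 1 Introduction

Self-learning and adversarial training are common responses to two different difficulties: missing labels and perturbed inputs. Najafi et al. [1] combined them into one objective, the SSAR. A labeled point pays the Wasserstein adversarial loss of [2], and an unlabeled point pays a soft-minimum of that loss over all labels. Negative values of the soft-minimum parameter $\lambda$ give an *optimistic* learner. They include Expectation-Maximization (EM) at $\lambda=-1$ and pseudo-labeling at $\lambda=-\infty$. Positive values give a *pessimistic* learner.

The analysis in [1] has two parts. Stochastic Gradient Descent (SGD) finds an approximately stationary point in polynomially many steps. The empirical SSAR is compared with its expectation through a uniform bound that does not involve $\lambda$, and this bound is stated to be of order $n^{-1/2}$ whenever the clean losses have a distribution-free Rademacher bound of that order. This suggests that optimism has no statistical cost.

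We determine what any method can guarantee for this objective when the loss is convex and Lipschitz in the parameter. The sign of $\lambda$ changes the exponent of the minimax rate. It also changes the cost of global optimization from polynomial to exponential. Table 1 summarizes the case of two classes.

| Regime | Samples | Gradient evaluations |
|---|---|---|
| $\lambda\ge0$ (classical) | $\Theta(\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ |
| $-1/\varepsilon\le\lambda\le-1$, $d\ge\varepsilon^{-2}$ | $\tilde\Theta(\lvert\lambda\rvert\,\varepsilon^{-2})$ | $\exp\Theta(\lvert\lambda\rvert/\varepsilon)$ |
| $\lambda=-\infty$, $d\le\varepsilon^{-2}$ | $\Theta(\sqrt d\,\varepsilon^{-2})$ | $\exp\Omega(d)$ |
| $\lambda=-\infty$, $d\ge\varepsilon^{-2}$ | $\Theta(\varepsilon^{-3})$ | $\exp\Theta(\varepsilon^{-2})$ |

*Table 1: The cost of reaching excess SSAR $\varepsilon$ when at least half of the data is unlabeled.*

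The lower bound comes from a loss of the ability to hedge. A learner with a convex objective can average its candidates. Optimism penalizes averaging: unlabeled points in $k$ orthogonal directions give a reward $p\approx k^{-1/2}$ for committing to a vertex of a cube. A fraction $p$ of the data can then hide which of $e^{\Omega(k)}$ vertices is best, and finding it takes about $pk/\varepsilon^2$ samples. The matching upper bound rests on a structural fact. Although the loss class can be arbitrarily rich, its *near-minimizers* have a metric entropy that is bounded independently of the dimension.

Sections 1.1 and 1.2 give the notation and discuss earlier work. Section 2.1 states the sample complexity, Section 2.2 treats optimization, and Section 2.3 presents the entropy bound. Section 3 concludes. All proofs are in the appendices.

### 1.1 Notations

Let $\Theta$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $\mathcal Y$ be a set of $K$ labels. Logarithms are natural, and $c,C>0$ denote absolute constants. For a loss $\ell$, a transportation cost $\mathsf c$ and a penalty $\gamma$, the adversarial loss is
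$$\phi(x,y;\theta)=\sup_{z'}\big\{\ell(z';\theta)-\gamma\,\mathsf c(z',(x,y))\big\}.$$
We call $\phi$ *admissible* if it is bounded, and is convex and 1-Lipschitz in $\theta$. This holds whenever $\ell$ has the same properties. We fix measurable subgradients $\nabla\phi$ of norm at most 1. Other radii and Lipschitz constants amount to rescaling $\varepsilon$ and $\lambda$.

An observation $z$ is obtained by drawing $(x,y)\sim P_0$ and independently revealing $y$ with probability $\eta$. Its law is denoted by $P$. For $y'\in\mathcal Y$, let $\phi_z(y';\theta)$ equal $\phi(x,y';\theta)$ if $z$ is unlabeled, and $\phi(x,y;\theta)$ if $z$ is labeled. Define
$$f_\theta(z)=\frac1\lambda\log\Big(\frac1K\sum_{y'\in\mathcal Y}e^{\lambda\phi_z(y';\theta)}\Big),$$
which is read as the minimum, the mean and the maximum at $\lambda=-\infty,0,+\infty$. It is 1-Lipschitz in $\theta$. Put
$$R(\theta)=\mathbb E_Pf_\theta,\qquad \hat R(\theta)=\frac1n\sum_{i=1}^nf_\theta(z_i),\qquad \mathcal E(\theta)=R(\theta)-\min_\Theta R .$$
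Up to an additive constant, $\hat R$ is the SSAR of [1]. We write $\theta^*$ for a minimizer of $R$, and $\beta=-\lambda\in(0,\infty]$ when $\lambda<0$.

**Definition 1 (Sample complexity).** Given $d,K,\lambda,\eta$, let $n^*(\varepsilon)$ be the least $n$ with the following property. For every admissible $\phi$ there is a possibly randomized learner which, for every $P_0$, maps $n$ independent observations to some $\hat\theta\in\Theta$ with $\mathcal E(\hat\theta)\le\varepsilon$ with probability at least $2/3$.

Throughout, we assume $2\le K\le2^d$, $0<\varepsilon\le2^{-17}$ and $0\le\eta\le1/2$. The restriction on $\eta$ is used only in the lower bounds.

### 1.2 Background and Related Works

Convex Lipschitz objectives have sample complexity $\Theta(\varepsilon^{-2})$ in every dimension [3], although uniform convergence can fail [4]. Feldman [5] showed that uniform convergence can require $\Omega(d/\varepsilon^2)$ samples, and that empirical minimizers can require $\Omega(d/\varepsilon)$. Carmon, Livni and Yehudayoff [6] proved that $\tilde O(d/\varepsilon+\varepsilon^{-2})$ samples suffice for all empirical minimizers. In the convex setting, the dependence on $d$ disappears once the estimator is chosen well. Our lower bound applies to all estimators.

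Minima over unobserved labels also occur in optimistic least squares [7], latent-variable SVMs [8] and learning from partial labels [9]. Minimizing a sum of clipped convex functions is NP-hard [10]. We know of no earlier minimax rate for expected minima of general convex functions. Standard arguments give two upper bounds. A net of $\Theta$ gives $\tilde O(d/\varepsilon^2)$. Trying every labeling of a small sample and validating the resulting models, in the manner of [11, 12], gives $O(\varepsilon^{-4}\log K)$. Theorem 1 improves both by polynomial factors.

Adversarial Rademacher complexities of particular models are studied in [13, 14]. Adversarial loss classes can be far richer than their clean counterparts [15, 16], and [16] shows that some VC classes have no proper robust learner. That obstruction is absent here, since our supervised problem is convex.

Several ingredients of our proofs are borrowed. The cap functions in Appendix A are Feldman's [5]. Identity (B.1) is the free-energy identity of EM [17]. Zhang [18] derived covering numbers from online learning algorithms, and [6] exploits small variance near the optimum. The new steps are the use of unlabeled points to prevent hedging, and a change of measure on both labels and observations that bounds the entropy of the near-minimizers.

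## 2 Limits of the Framework

### 2.1 Sample Complexity: Optimism vs. Pessimism

**Theorem 1 (Price of optimism).** *If $\lambda\ge0$, then $n^*(\varepsilon)=\Theta(\varepsilon^{-2})$. If $\lambda<0$ and*
$$D=\min\Big\{\sqrt{d\log K},\ \frac{\log K}{\varepsilon}\Big\},$$
*then*
$$\frac{c}{\varepsilon^2}\min\{1+\beta,\ D\}\ \le\ n^*(\varepsilon)\ \le\ \frac{C}{\varepsilon^2}\min\Big\{(1+\beta)\log^2\frac1\varepsilon,\ D\Big\}.\tag{1}$$
*In particular, $n^*(\varepsilon)=\Theta(D/\varepsilon^2)$ for all $\lambda\le-D$. The lower bound holds with finitely many feature points and with losses whose gradients are 1-Lipschitz.*

The lower bound is proved in Appendix A and the upper bound in Appendix B. General convex functions may seem too broad a model for adversarial losses. However, the adversary produces all of them from affine losses, using the transportation cost from the experiments of [1].

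**Lemma 1 (Affine losses suffice).** *Let $\varphi_{i,y}$, for $i\le N$ and $y\in\mathcal Y$, be convex 1-Lipschitz functions on $\Theta$ with $|\varphi_{i,y}|\le B$. Let $\gamma>0$ and $\mathsf c=\|x-x'\|^2+\infty\cdot\mathbf 1\{y\ne y'\}$. There are a compact set $\mathcal X\subset\mathbb R^{d+1}$, points $x_i\in\mathcal X$, and a continuous loss $\ell$ such that $\phi(x_i,y;\cdot)=\varphi_{i,y}$. This loss is affine and 1-Lipschitz in $\theta$, and $|\ell|\le B+2+\gamma$.*

The proof is in Appendix C. Applying the lemma to the instances behind Theorem 1, with $\varepsilon$ a small multiple of $n^{-1/3}$, gives the following.

**Corollary 1.** *Let $K=2$, $\lambda=-\infty$, $\gamma>0$ and $d\ge n^{2/3}$. There is an affine 1-Lipschitz loss, bounded by $3+\gamma$, such that every learner using $n$ observations has $\mathcal E(\hat\theta)>cn^{-1/3}$ with probability at least $1/3$ under some $P_0$.*

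For affine losses, both ingredients of the framework are needed for this slowdown. Without optimism the objective is convex. Without the adversary, contraction [1, Lemma C.6] gives uniform convergence at rate $n^{-1/2}$.

The uniform bound in the proof of [1, Theorem 3], combined with [1, Lemma D.1], would give excess risk $O(n^{-1/2})$ for the loss in Corollary 1. The transfer from clean to adversarial complexity in that lemma is not valid in general, as [15, 16] already show. Corollary 1 shows that no other proof or estimator can recover the rate. The compatibility condition of [1] does not recover it either. By Remark A.1, the bound $\Omega(\varepsilon^{-3})$ holds at a finite $\lambda$ on instances whose Minimum Supervision Ratio is zero.

### 2.2 Numerical Optimization

The upper bound is attained by SGD with randomly sampled pseudo-labels. For finite $\beta$, define the soft labels
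$$q_\theta(y\mid z)\propto e^{-\beta\phi_z(y;\theta)}.$$
For $\beta=\infty$, let $q_\theta(\cdot\mid z)$ be the point mass at the first minimizing label. Put $a_0=\sqrt{(\log K)/d}\le1$. For $0<r\le1$, fix a Euclidean $r$-net $\mathcal N_r\subset\Theta$ with at most $(3/r)^d$ points, taking $\mathcal N_1=\{0\}$.

A *run at level* $a\in(0,1]$ follows one of two rules. The *Gibbs rule*, available for finite $\beta$, sets $r=1$. The *uniform rule* sets $r=\min\{1,a/a_0\}$. The run uses $m=\lceil r^2/a^2\rceil\le2/a^2$ observations:

1. Draw $w_1$ uniformly from $\mathcal N_r$.
2. For $t=1,\dots,m$, draw $y_t$ from $q_{w_t}(\cdot\mid z_t)$ under the Gibbs rule, or uniformly under the uniform rule. Set $w_{t+1}=\mathrm{Proj}_\Theta\big(w_t-a\nabla\phi_{z_t}(y_t;w_t)\big)$.
3. Return $W=w_t$ for a uniformly random $t\le m$.

The *budgets* of the two rules are
$$I_{\rm g}(a)=\frac{4\beta}a,\qquad I_{\rm u}(a)=\begin{cases}2a^{-2}\log K,&a\ge a_0,\\ d\,\big(2+\log(3a_0/a)\big),&a<a_0.\end{cases}$$
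Both are non-increasing in $a$, and $I_{\rm u}(a)\le4a^{-2}\log K$.

> **Algorithm 1: Multi-start SGD with sampled pseudo-labels**
>
> 1. Choose $a=2^{-J}\in(\varepsilon/500,\varepsilon/250]$. Select the rule with the smaller budget, and call that budget $I$.
> 2. Perform $M=\lceil12e^{40I}\rceil$ runs at level $a$. All runs use the same first $m$ observations, with independent internal randomness.
> 3. Among the $M$ outputs, return one that minimizes $\hat R$ on the remaining observations.

An *oracle call* returns $\phi$ and $\nabla\phi$ at a chosen $(x,y,\theta)$ with $\theta\in\Theta$. It corresponds to one adversarial attack.

**Theorem 2 (Oracle complexity).** *Let $\lambda<0$ and $\Gamma=\min\{\beta/\varepsilon,\ \varepsilon^{-2}\log K\}$.*

*(i) With $n$ equal to the right-hand side of (1), Algorithm 1 achieves $\mathcal E\le\varepsilon$ with probability at least $2/3$, using at most $CKn\,e^{C\Gamma}$ calls.*

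*(ii) Suppose a randomized method is given $P_0$, makes at most $T$ calls, and achieves this guarantee for every $P_0$ and every admissible $\phi$. Then $T+1\ge c\,e^{c\min\{d,\Gamma\}}$. This remains true for losses with 1-Lipschitz gradients.*

Parts (i) and (ii) are proved in Appendices B and A, respectively. The polynomial guarantee for stationarity in [1, Theorem 2] thus has no counterpart for the objective value, even for smooth convex losses. At $\lambda=-1$, the default in [1], the cost in high dimension is $e^{\Theta(1/\varepsilon)}$ for fixed $K$.

### 2.3 Generalization Guarantees

A union bound over the $M$ candidates in Algorithm 1 would require $I/\varepsilon^2$ observations, which is of order $\varepsilon^{-4}$ for hard labels in high dimension. We do better because good candidates form few clusters. Define
$$\operatorname{sd}(\theta,\theta')=\sqrt{\operatorname{Var}_P(f_\theta-f_{\theta'})},\qquad\Theta_a=\{\theta\in\Theta:\mathcal E(\theta)\le a\}.$$

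**Theorem 3 (Entropy of near-minimizers).** *Let $\lambda<0$ and $0<a\le1$. For every admissible $\phi$ and every $P_0$, the set $\Theta_a$ has an $8\sqrt a$-net in the pseudometric $\operatorname{sd}$ with at most $e^{H(a)}$ points, where*
$$H(a)=8\min\Big\{\frac{1+\beta}a,\ I_{\rm u}(a)\Big\}.$$

The proof is in Appendix B. The theorem also applies to the estimator studied in [1].

**Corollary 2 (Empirical minimizers).** *Let $\lambda<0$, and let $\bar n$ be the right-hand side of (1). If $n\ge C\big(\bar n+d\varepsilon^{-1}\log(1/\varepsilon)\big)$, then with probability at least $0.9$ every minimizer of $\hat R$ has $\mathcal E\le\varepsilon$.*

For two classes and hard labels, this bound is $\tilde O(\sqrt d/\varepsilon^2+d/\varepsilon)$. It is tight up to the logarithm, by Theorem 1 and the $\Omega(d/\varepsilon)$ bound of [5]. It extends [6] to a non-convex objective, and it lies polynomially below the $d/\varepsilon^2$ samples needed for uniform convergence.

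## 3 Conclusions

For convex Lipschitz losses, pessimism preserves the classical rate, while optimism multiplies the sample complexity by about $\min\{1+|\lambda|,D\}$. Our bounds match up to constants when $\lambda\le-D$. For milder optimism, a gap of at most $\log^2(1/\varepsilon)$ remains open. The results concern minimization of the population SSAR over $\Theta$. How well its minimizer predicts the true labels is a separate question, which depends on compatibility assumptions such as those of [1].

## A Hard Instances: Definition and Implications

We repeatedly use the following consequence of data processing. For probability measures $Q,\Pi$ and an event $E$,
$$\mathrm{KL}(Q\|\Pi)\ \ge\ Q(E)\log\frac1{\Pi(E)}-\log2.\tag{A.1}$$

**Vertices and caps.** Fix an integer $1\le b\le\log_2K$ and a positive multiple $k\le d$ of $b$. Let
$$V\subset\{\pm k^{-1/2}\}^k\times\{0\}^{d-k}$$
be a maximal set with pairwise inner products at most $1/2$. By Hoeffding's inequality, each vertex has inner product above $1/2$ with at most a fraction $e^{-k/8}$ of the cube. Hence $|V|\ge e^{k/8}$.

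The caps $\mathrm{Cap}(v)=\{\theta\in\Theta:\langle v,\theta\rangle>7/8\}$, for $v\in V$, are disjoint because $\|v+v'\|\le\sqrt3<7/4$. For $U\subseteq V$, define
$$h_v(\theta)=\tfrac12\big(\langle v,\theta\rangle-\tfrac78\big)_+^2,\qquad h_U=\sum_{v\in U}h_v,\qquad\delta(\theta)=\operatorname{dist}\big(\theta,\operatorname{conv}(V\cup\{0\})\big).$$

**Losses and distributions.** Split the first $k$ coordinates into blocks $B$ of size $b$. Fix a label $y_0$ and a surjection $y\mapsto s_y$ from $\mathcal Y$ onto $\{\pm1\}^b$. Let $N_y$ be the number of labels with the same image as $y$. There are four kinds of feature points, with $p$ specified below and $1/\infty=0$.

| Feature point | Mass | $\phi(x,y;\theta)$ | True label |
|---|---|---|---|
| wall | $1/2$ | $\delta(\theta)^2/2$ | $y_0$ |
| block $B$ | $b/(4k)$ each | $\langle s_y,\theta_B\rangle/\sqrt b+\beta^{-1}\log N_y$ | $y$ with probability $2^{-b}/N_y$ |
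| subset $U\subseteq V$ | $p$ in total | $h_U(\theta)$ | $y_0$ |
| anchor | $1/4-p$ | $\mathbf 1\{y\ne y_0\}$ | $y_0$ |

All these losses are convex and 1-Lipschitz on $\Theta$, with 1-Lipschitz gradients. For $h_U$, this uses the disjointness of the caps. When $K=2$, they are also bounded by 1.

Under the reference distribution $P^\circ$, the subset $U$ contains each vertex independently with probability $1/2$. Under $P^v$, the probability for the single vertex $v$ is lowered to $1/2-\xi$, where $0<\xi\le1/2$.

A labeled block has constant expected loss, because the sign vector of its true label is uniform. For an unlabeled block and finite $\beta$, the offsets cancel the multiplicities:
$$\sum_ye^{-\beta\phi(B,y;\theta)}=2^b\prod_{j\in B}\cosh\big(\beta\theta_j/\sqrt b\big).$$
The average soft-minimum over the blocks is therefore a constant minus
$$G(\theta)=\frac b{k\beta}\sum_{j=1}^k\log\cosh\frac{\beta\theta_j}{\sqrt b}.$$
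On $V$, this function equals $G_0=\frac b\beta\log\cosh\frac\beta{\sqrt{bk}}$.

The function $t\mapsto\log\cosh\sqrt t$ is increasing and concave, while $\log\cosh$ is convex and vanishes at 0. Hence, for $\theta\in\Theta$,
$$G(\theta)\le\frac b\beta\log\cosh\frac{\beta\|\theta\|}{\sqrt{bk}}\le\|\theta\|\,G_0.\tag{A.2}$$
Since $\frac13\min\{t^2,t\}\le\log\cosh t\le t$ for $t\ge0$, we also have
$$\tfrac13\min\big\{\beta/k,\ \sqrt{b/k}\big\}\le G_0\le1.\tag{A.3}$$
For $\beta=\infty$ we have $G(\theta)=\frac{\sqrt b}k\sum_{j\le k}|\theta_j|$, and (A.2) and (A.3) hold by taking limits.

Set $p=G_0/48$. Under $P^v$, up to an additive constant,
$$R=F-p\xi h_v,\qquad\text{where}\quad F=\tfrac14\delta^2-\tfrac{1-\eta}4G+\tfrac p2h_V.\tag{A.4}$$

**Lemma A.1 (No hedging).** *Every $v\in V$ minimizes $F$ over $\Theta$. Consequently, under $P^v$, every $\theta\notin\mathrm{Cap}(v)$ has $\mathcal E(\theta)\ge p\xi/128$.*

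*Proof.* The function $F$ is constant on $V$. Fix $\theta\in\Theta$, and put $u=1-\|\theta\|$ and $\delta=\delta(\theta)$. Let $w=\sum_v\alpha_vv$ be the nearest point to $\theta$ in $\operatorname{conv}(V\cup\{0\})$, where $\alpha_v\ge0$ and $\sum_v\alpha_v\le1$. Let $v$ have the largest coefficient $\alpha$. Then
$$\|w\|^2\le\tfrac12\Big(\sum_{v'}\alpha_{v'}\Big)^2+\tfrac12\sum_{v'}\alpha_{v'}^2\le\frac{1+\alpha}2.$$
It follows that $1-\alpha\le4(1-\|w\|)\le4(u+\delta)$. Since $\|w-v\|\le2(1-\alpha)$, we get $\|\theta-v\|\le9(u+\delta)$. Therefore
$$1-\langle v,\theta\rangle=\tfrac12\|\theta-v\|^2+\tfrac12\big(1-\|\theta\|^2\big)\le82(u+\delta^2).$$
The function $t\mapsto\frac12(t-\frac78)_+^2$ is $\frac18$-Lipschitz on $(-\infty,1]$, so
$$\tfrac p2\big(h_V(v)-h_V(\theta)\big)\le\tfrac{G_0}{96}\cdot\tfrac{82}8(u+\delta^2)\le\tfrac{G_0}8(u+\delta^2).$$
Using (A.2), $\eta\le1/2$ and $G_0\le1$, we conclude that
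$$F(\theta)-F(v)\ge\tfrac14\delta^2+\tfrac{G_0}8u-\tfrac{G_0}8(u+\delta^2)\ge0.$$
The second claim follows from (A.4), because $h_v(v)=1/128$ and $h_v$ vanishes outside its cap. ∎

**Proof of the lower bound in Theorem 1.** We first recall the classical bound $n^*\ge c/\varepsilon^2$, valid for every $\lambda$. Take $\phi(x,y;\theta)=x\theta_1$, where $x\in\{\pm1\}$ has mean $\pm2\varepsilon$. An $\varepsilon$-minimizer reveals the sign of the mean, and this requires $c/\varepsilon^2$ samples.

Now let $\lambda<0$. Put $A=2^{17}$, $b_0=\lfloor\log_2K\rfloor$, and
$$\kappa=\min\Big\{d,\ \frac\beta{A\varepsilon},\ \frac{b_0}{(A\varepsilon)^2}\Big\},\qquad D_0=\min\Big\{\beta,\ \sqrt{db_0},\ \frac{b_0}{A\varepsilon}\Big\}.$$
Since $D_0\ge c\min\{\beta,D\}$, it suffices to show $n^*\ge cD_0/\varepsilon^2$.

We have $\kappa\ge D_0$, because $b_0\le d$ and $A\varepsilon\le1$. We also have $\sqrt{b_0\kappa}\ge D_0$, because $\sqrt{b_0\beta/(A\varepsilon)}$ is the geometric mean of two of the terms defining $D_0$. If $\kappa<34$, the classical bound is enough. Otherwise, choose
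$$b=\min\{b_0,\lfloor\kappa\rfloor\},\qquad k=b\lfloor\kappa/b\rfloor\in(\kappa/2,\kappa].$$
Then $\beta/k\ge A\varepsilon$. Moreover $\sqrt{b/k}\ge A\varepsilon$: if $b=b_0$ this follows from $k\le\kappa$, and otherwise $k=b$. Finally,
$$\sqrt{bk}\ge\tfrac12\min\{\sqrt{b_0\kappa},\kappa\}\ge D_0/2.$$
By (A.3),
$$p\ge A\varepsilon/144\ge512\varepsilon,\qquad pk\ge D_0/288.\tag{A.5}$$

Set $\xi=256\varepsilon/p\le1/2$. By Lemma A.1, a successful learner outputs a point of $\mathrm{Cap}(v)$ with probability at least $2/3$ under $P^v$. Under $P^\circ$, some cap receives its output with probability at most $1/|V|$. The divergence of one observation is
$$p\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12-\xi)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le4p\xi^2=2^{18}\varepsilon^2/p.$$
Applying (A.1) to that cap, and using $k\ge17$, gives
$$2^{18}n\varepsilon^2/p\ \ge\ k/12-\log2\ \ge\ k/24.$$
By (A.5), $n\ge cD_0/\varepsilon^2$. ∎

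**Proof of Theorem 2(ii).** We have $\kappa\ge c\min\{d,\Gamma\}$. The claim is trivial for $\kappa<34$, so assume $\kappa\ge34$ and keep the parameters above. Replace the subset points by a single point of mass $p/2$ with loss $h_V-h_v$, and give the remaining mass to the anchor. The distribution no longer depends on $v$, and (A.4) holds with $\xi=1/2$. By Lemma A.1 and (A.5), every $\varepsilon$-minimizer lies in $\mathrm{Cap}(v)$.

Fix the method's random choices, and run it with the loss $h_V$ at the new point. Its queries and its output meet at most $T+1$ caps. For any other $v$, the loss $h_V-h_v$ gives identical answers, since $h_v$ and its gradient vanish outside $\mathrm{Cap}(v)$. The method therefore fails on that instance. Averaging over $v$ and the random choices yields $T+1\ge\frac23|V|\ge\frac23e^{\kappa/16}$. ∎

**Remark A.1 (Compatibility does not help).** Let $K=2$, $d\ge\varepsilon^{-2}$ and $1\le\beta\le1/(6A\varepsilon)$. Following [1, Appendix B], let $\rho_\lambda(\theta)$ be the expected soft-minimum minus the expected loss at the true label. The Minimum Supervision Ratio is zero if $\rho_\lambda\ge0$ on all of $\Theta$.

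In the classical instance, $\rho_\lambda\equiv0$. In the other instance, only the blocks and the anchor contribute. Using $\log\cosh t\le t^2/2$, we obtain
$$\rho_\lambda(\theta)\ge-\frac\beta{8k}+\frac1{8\beta}\log\frac2{1+e^{-\beta}}\ge-\frac\beta{8k}+\frac1{24\beta}.$$
This is non-negative because $k\ge\kappa/2=\beta/(2A\varepsilon)\ge3\beta^2$. Taking $\beta=1/(6A\varepsilon)$ gives the lower bound $\Omega(\varepsilon^{-3})$ with Minimum Supervision Ratio zero.

## B Auxiliary Theorems and Proofs

The main step is to steer a run toward a given near-minimizer at a small cost in relative entropy.

**Lemma B.1 (Steering).** *Fix $a\in(0,1]$ and a rule with budget $I(a)$. Let $\Pi$ be the law of an entire run, including its observations $z_1,\dots,z_m\sim P$. For every $\theta\in\Theta_a$ and $\tau\in\{0,\frac14\}$, there is a law $Q$ on runs such that*
$$\mathbb E_Q\big[\mathcal E(W)+\tau\operatorname{sd}(W,\theta)^2\big]\le2a,\qquad\mathrm{KL}(Q\|\Pi)\le I(a)+2\tau am.$$
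*If $\tau=0$, the observations are i.i.d. with law $P$ under $Q$ as well.*

*Proof.* Under $Q$, start from a point $w_1\in\mathcal N_r$ within distance $r$ of $\theta$. Given the past, put $\Delta_t=f_{w_t}-f_\theta$, and draw $z_t$ from the law $P_t$ with density
$$\frac{dP_t}{dP}=1+\tau\big(\Delta_t-\mathbb E_P\Delta_t\big).$$
This is a probability density because $|\Delta_t|\le2$. Then draw $y_t\sim q_\theta(\cdot\mid z_t)$. The updates and the choice of $W$ are unchanged. By construction, and since $\mathrm{KL}\le\chi^2$,
$$\mathbb E_{P_t}\Delta_t=\mathcal E(w_t)-\mathcal E(\theta)+\tau\operatorname{sd}(w_t,\theta)^2,\qquad\mathrm{KL}(P_t\|P)\le\tau^2\operatorname{sd}(w_t,\theta)^2.$$

Let $g_t$ be the subgradient used at step $t$. Then
$$\|w_{t+1}-\theta\|^2\le\|w_t-\theta\|^2-2a\langle g_t,w_t-\theta\rangle+a^2.$$
Summing over $t$ and using convexity shows that, on every path,
$$\sum_{t=1}^m\big[\phi_{z_t}(y_t;w_t)-\phi_{z_t}(y_t;\theta)\big]\le\frac{r^2}{2a}+\frac{am}2\le am.$$

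For finite $\beta$, we have $\phi_z(y;w)=f_w(z)-\beta^{-1}\log\big(Kq_w(y\mid z)\big)$. Hence
$$\sum_yq_\theta(y\mid z)\big[\phi_z(y;w)-\phi_z(y;\theta)\big]=f_w(z)-f_\theta(z)+\frac1\beta\mathrm{KL}\big(q_\theta(\cdot\mid z)\,\|\,q_w(\cdot\mid z)\big).\tag{B.1}$$
For $\beta=\infty$, the left-hand side is at least $f_w(z)-f_\theta(z)$.

Let $\Lambda=\sum_t\mathbb E_Q\,\mathrm{KL}\big(q_\theta(\cdot\mid z_t)\|q_{w_t}(\cdot\mid z_t)\big)$. Take expectations in the pathwise bound and use $\mathcal E(\theta)\le a$. This gives
$$\sum_{t=1}^m\mathbb E_Q\big[\mathcal E(w_t)+\tau\operatorname{sd}(w_t,\theta)^2\big]+\frac\Lambda\beta\ \le\ 2am,\tag{B.2}$$
where the last term is omitted if $\beta=\infty$. Every term on the left is non-negative. Dividing by $m$ proves the first claim.

By the chain rule, $\mathrm{KL}(Q\|\Pi)$ is the sum of contributions from the observations, the starting point and the labels. By (B.2), the observations contribute at most $2\tau am$. Under the Gibbs rule, the starting point contributes nothing, and the labels contribute
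$$\Lambda\le2\beta am\le I_{\rm g}(a).$$
Under the uniform rule, the starting point and the labels contribute at most
$$\log|\mathcal N_r|+m\log K\le I_{\rm u}(a).$$
For $a<a_0$, the last inequality uses $m=\lceil d/\log K\rceil\le2d/\log K$. ∎

**Proof of Theorem 3.** Let $\theta_1,\dots,\theta_N\in\Theta_a$ have pairwise $\operatorname{sd}$-distances greater than $8\sqrt a$, and fix a rule. The events
$$E_i=\{\operatorname{sd}(W,\theta_i)\le4\sqrt a\}$$
are disjoint, so $\Pi(E_i)\le1/N$ for some $i$.

Apply Lemma B.1 to this $\theta_i$ with $\tau=1/4$. Then $\mathbb E_Q\operatorname{sd}(W,\theta_i)^2\le8a$, so $Q(E_i)\ge1/2$. By (A.1),
$$\log N\le2I(a)+am+2\log2.$$
For the Gibbs rule, this is at most $(8\beta+4)/a$. For the uniform rule, it is at most $5I_{\rm u}(a)$, because $am\le2m\log K\le2I_{\rm u}(a)$ and $2\log2\le I_{\rm u}(a)$. Thus $\log N\le H(a)$, and a maximal separated set is the required net. ∎

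For $a=2^{-J}$, write $a_j=2^{-j}$ and
$$\Sigma=\sum_{j=0}^J\sqrt{a_jH(a_j)}.$$
The next lemma is proved by chaining in Appendix C.

**Lemma B.2 (Selection).** *There is an absolute constant $C_1$ with the following property. Let $\mathcal C\subset\Theta$ be a fixed set of at most $M$ points, and let*
$$n\ge C_1\Big(\frac{\Sigma^2}{a^2}+\frac{\log(2M)}a\Big).$$
*With probability at least $0.9$, all $\theta,\theta_0\in\mathcal C$ with $\mathcal E(\theta_0)\le80a$ and $\hat R(\theta)\le\hat R(\theta_0)+a$ satisfy $\mathcal E(\theta)\le242a$.*

**Proof of the upper bound in Theorem 1 and of Theorem 2(i).** For $\lambda\ge0$, the soft-minimum is convex and non-decreasing in its arguments. So $f_\theta(z)$ is convex and 1-Lipschitz in $\theta$, and ordinary SGD needs $O(\varepsilon^{-2})$ observations [3]. For $\lambda<0$, we analyze Algorithm 1.

*Step 1: some run is good.* Apply Lemma B.1 with $\theta=\theta^*$ and $\tau=0$. Let $Q_{\mathbf z}$ and $\Pi_{\mathbf z}$ be the conditional laws given $\mathbf z=(z_1,\dots,z_m)$. The latter is the law of one run on the fixed data $\mathbf z$. Since the $\mathbf z$-marginals agree,
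$$\mathbb E_{\mathbf z}\mathrm{KL}(Q_{\mathbf z}\|\Pi_{\mathbf z})\le I,\qquad\mathbb E_{\mathbf z}\mathbb E_{Q_{\mathbf z}}\mathcal E(W)\le2a.$$
By Markov's inequality, with probability at least $0.9$ over $\mathbf z$, the inner quantities are at most $20I$ and $40a$, respectively. For such $\mathbf z$ we have $Q_{\mathbf z}(\mathcal E(W)\le80a)\ge1/2$, and (A.1) gives
$$\Pi_{\mathbf z}(\mathcal E(W)\le80a)\ge\tfrac14e^{-40I}.$$
The probability that all $M$ runs miss this event is at most $e^{-3}<0.05$.

*Step 2: validation succeeds.* The candidates are independent of the remaining observations. If the number of those observations satisfies Lemma B.2, the output has $\mathcal E\le242a\le\varepsilon$ with overall probability at least $3/4$.

Since $I\le H(a)$ and $H\ge8$, we have $a\log(2M)\le CaH(a)\le C\Sigma^2$ and $m\le\Sigma^2/a^2$. So $C\Sigma^2/\varepsilon^2$ observations suffice in total.

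*Step 3: bounding $\Sigma$.* The inequality $a_jH(a_j)\le8(1+\beta)$ gives
$$\Sigma^2\le C(1+\beta)\log^2(1/\varepsilon).$$
Next we use $H\le8I_{\rm u}$. The terms with $a_j\ge a_0$ are at most $4\sqrt{(\log K)/a_j}$, so their sum is at most $C\sqrt{(\log K)/\max\{a,a_0\}}$. Terms with $a_j<a_0$ occur only if $a<a_0$. Their sum is at most
$$\sum_{a_j<a_0}\sqrt{8da_j\big(2+\log(3a_0/a_j)\big)}\le C\sqrt{da_0}=C\sqrt{(\log K)/a_0}.$$
Hence $\Sigma^2\le C(\log K)/\max\{a,a_0\}\le CD$. This proves the upper bound in (1).

Finally, each candidate uses at most $K$ calls per observation. The total is at most $KMn$, and $I\le C\Gamma$. ∎

**Proof of Corollary 2.** Choose $a$ as in Algorithm 1, and apply Lemma B.2 to $\mathcal C=\mathcal N_a$. Here $\log M\le d\log(3/a)$, so Step 3 above shows that $n$ is large enough.

Let $\hat\theta$ minimize $\hat R$. Let $\theta$ and $\theta_0$ be net points within distance $a$ of $\hat\theta$ and $\theta^*$, respectively. Then $\mathcal E(\theta_0)\le a$ and $\hat R(\theta)\le\hat R(\theta_0)+a$. Therefore $\mathcal E(\hat\theta)\le\mathcal E(\theta)+a\le243a\le\varepsilon$. ∎

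## C Auxiliary Lemmas and Proofs

**Proof of Lemma B.2.** We use the maximal form of Bernstein's inequality [19, Chapter 2]. For $N$ functions $g$, each bounded by 2 in absolute value and with variance at most $\nu$,
$$\mathbb E\max_g\Big|\frac1n\sum_{i=1}^ng(z_i)-\mathbb E_Pg\Big|\le C\Big(\sqrt{\frac{\nu\log(2N)}n}+\frac{\log(2N)}n\Big).\tag{C.1}$$

For $0\le j\le J$, let $\pi_j$ map $\Theta_{a_j}$ to a nearest point of the net from Theorem 3. Put $a_{-1}=2$ and $\pi_{-1}\equiv\theta^*$. Then $\Theta_{a_{-1}}=\Theta$. Moreover, $\operatorname{sd}(\theta,\pi_j\theta)\le8\sqrt{a_j}$ on $\Theta_{a_j}$ for every $j\ge-1$.

For $-1\le i\le J$, define
$$Z_i=\max_{\theta\in\mathcal C\cap\Theta_{a_i}}\big|\hat R(\theta)-\hat R(\theta^*)-\mathcal E(\theta)\big|,$$
with an empty maximum equal to 0. For $\theta\in\Theta_{a_i}$, write
$$f_\theta-f_{\theta^*}=\sum_{j=0}^i\big(f_{\pi_j\theta}-f_{\pi_{j-1}\theta}\big)+\big(f_\theta-f_{\pi_i\theta}\big).$$
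Every term is bounded by 2. The $j$-th term of the sum has variance at most $400a_j$. It ranges over at most $e^{2H(a_j)}$ functions, because $H$ is non-increasing. As $\theta$ ranges over $\mathcal C\cap\Theta_{a_i}$, the last term ranges over at most $M$ functions, each of variance at most $64a_i$.

Since $\sum_{j\le J}H(a_j)\le\Sigma^2/a$, inequality (C.1) yields
$$\mathbb EZ_i\le C\Big(\frac\Sigma{\sqrt n}+\frac{\Sigma^2}{an}+\sqrt{\frac{a_i\log(2M)}n}+\frac{\log(2M)}n\Big)\le\frac{4C}{\sqrt{C_1}}\sqrt{a\,a_i}$$
for $C_1\ge1$. By Markov's inequality,
$$\sum_{i=-1}^J\Pr\big(Z_i>a_i/4\big)\le\frac{16C}{\sqrt{C_1}}\sum_{i=-1}^J\sqrt{a/a_i}\le0.1$$
once $C_1$ is large enough.

Suppose that $Z_i\le a_i/4$ for all $i$. Given $\theta\in\mathcal C$, take the largest $i\le J$ with $\theta\in\Theta_{a_i}$. Then $a_i\le2\max\{\mathcal E(\theta),a\}$, and so
$$\big|\hat R(\theta)-\hat R(\theta^*)-\mathcal E(\theta)\big|\le\tfrac12\max\{\mathcal E(\theta),a\}.$$
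For $\theta,\theta_0$ as in the statement, either $\mathcal E(\theta)\le a$ or
$$\tfrac12\mathcal E(\theta)\le\hat R(\theta)-\hat R(\theta^*)\le\hat R(\theta_0)-\hat R(\theta^*)+a\le121a.$$
In both cases $\mathcal E(\theta)\le242a$. ∎

**Proof of Lemma 1.** For $\|u\|\le1$, let
$$\varphi^*_{i,y}(u)=\max_{\theta\in\Theta}\{\langle u,\theta\rangle-\varphi_{i,y}(\theta)\}.$$
This function is continuous and bounded by $B+1$ in absolute value. For $\theta\in\Theta$,
$$\max_{\|u\|\le1}\{\langle u,\theta\rangle-\varphi^*_{i,y}(u)\}=\varphi_{i,y}(\theta).$$
Indeed, the inequality "$\le$" follows from the definition, and equality holds when $u$ is a subgradient at $\theta$ of norm at most 1.

Choose $L>0$ with $\gamma L^2\ge2B$. Set $\mathcal X=\{(Li,u):1\le i\le N,\ \|u\|\le1\}$ and $x_i=(Li,0)$, and define
$$\ell\big((Li,u),y;\theta\big)=\langle u,\theta\rangle-\varphi^*_{i,y}(u)+\gamma\|u\|^2.$$
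This loss has the stated properties. When the adversary starts from $x_i$, the term $\gamma\|u\|^2$ cancels the corresponding part of the transportation cost. Hence
$$\phi(x_i,y;\theta)=\max_{i'}\big\{\varphi_{i',y}(\theta)-\gamma L^2(i-i')^2\big\}=\varphi_{i,y}(\theta).\qquad∎$$
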